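\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theoremi}{Theorem}
\renewcommand{\thetheoremi}{\Alph{theoremi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\les}{\leq_{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Curvature and Submodular Dominance in Multivariate Bayesian
Localization, Smoothing and Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares two sensors that observe a vector state in additive
non-Gaussian noise. Suppose that the Hessian of the negative log-density of the
noise is everywhere at most $cI$ for the first sensor and at least $cI$ for the
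second. We show that, for every prior, dimension and time horizon, the second
sensor has larger mutual information, credible regions with larger coverage, and
smaller decoding error for every codebook. Thus, for each fixed input, Gaussian
noise is the worst noise under a lower curvature bound and the best noise under an
upper curvature bound. The proof interpolates between the two sensors and applies
to every homogeneous submodular function of the posterior. The resulting order
on sensors needs no order on the states, and it coincides with Lehmann's order in
the scalar totally positive case. We also determine, up to a universal constant,
the worst-case ratio of the two minimum mean square errors. It is of order
$\kappa/(\kappa-1)$ when the curvature bounds differ by a factor $\kappa>1$, and it
is infinite when $\kappa=1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A target at an unknown position $X\in\R^d$, with prior $\pi_0$, is to be localized
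using one of two sensors. Sensor $u\in\{1,2\}$ reports
\[
Y^{(u)}_k=X+W^{(u)}_k,\qquad k=1,2,\ldots,
\]
where the noise vectors are independent of each other and of $X$, with density
$e^{-V_u}$. After $k$ reports, Bayes' rule gives a posterior for $X$. Its quality can
be measured by its entropy, by the mass of its best region of a given volume, or by
the mean square error (MSE) of its mean. Outside special models, the expected
values of these quantities have no closed form. Can one tell from $V_1$ and $V_2$
alone which sensor is better, whatever the prior and the horizon?

Krishnamurthy \cite{Kri20} studied this question for scalar states, using convex
dominance of the conditional mean. For additive noise his condition is that both
densities are log-concave and ordered by dispersion. The method relies on the
ordering of the real line. He lists the scalar state as one of its two limitations,
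and he asks how such comparisons relate to channel capacity.

Blackwell dominance \cite{Bla53} makes sense for vector states, but it seldom
holds. For location models on $\R^d$ it requires $W^{(1)}$ to be distributed as
$W^{(2)}$ plus an independent vector \cite{Tor72}. By Cram\'er's decomposition
theorem, no non-Gaussian additive sensor, however precise, Blackwell dominates a
Gaussian one.

We show that in every dimension it is enough to compare the curvatures of $V_1$ and
$V_2$. Throughout, ``larger'' and ``smaller'' allow equality.

\begin{theoremi}[Informal]\label{thm:A}
Suppose $\nabla^2V_1\preceq\beta I$ and $\nabla^2V_2\succeq\alpha I$ everywhere, with
$\alpha\geq\beta>0$. Then for every prior and every time $k$,
\[
I(X;Y^{(1)}_{1:k})\leq I(X;Y^{(2)}_{1:k}).
\]
The best credible region of any given volume contains the state with larger
probability under sensor 2. For a discrete prior, sensor 2 has the smaller maximum
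a posteriori (MAP) error and the smaller list decoding error. The same holds for the
trajectory of a state with arbitrary dynamics.
\end{theoremi}

The first noise may be heavy tailed or multimodal, and the second may have bounded
support. Neither needs to be symmetric or to have independent coordinates. Taking
one sensor to be Gaussian gives the following. Let $Z$ denote a standard Gaussian
vector. If $W$ has density $e^{-V}$ with
$\underline c\,I\preceq\nabla^2V\preceq\overline c\,I$, then for \emph{every} input $X$,
\begin{equation}\label{eq:sandwich}
I\big(X;X+Z/\sqrt{\underline c}\big)\leq I(X;X+W)\leq
I\big(X;X+Z/\sqrt{\overline c}\big).
\end{equation}
Each inequality uses only the corresponding curvature bound. The probability of
correct decoding of each individual code satisfies the same two inequalities.

In the scalar theory the MSE is ordered along with the other criteria. In high
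dimension it behaves differently.

\begin{theoremi}[Informal]\label{thm:B}
In the setting of Theorem~\ref{thm:A}, let $\kappa=\alpha/\beta>1$. For every
dimension, prior and time,
\[
\mse_2\leq\frac{\mse_1}{1-\kappa^{-1/2}}.
\]
The factor is optimal up to a universal constant. It cannot be replaced by $1$ for
any $\kappa$, and no finite factor is valid when $\kappa=1$.
\end{theoremi}

Theorem~\ref{thm:A} rests on two observations. First, each of its criteria is built
from homogeneous \emph{submodular} functions of the vector of likelihoods. Second,
one can run both sensors at once and rotate the signal from the first into the
second. Along this rotation the derivative of such a criterion is a nonnegative
combination of terms that each involve only two states, and curvature fixes the sign
of every term.

{\em Applications in coding and controlled sensing}. Theorem~\ref{thm:A} transfers
Gaussian achievability bounds to strongly log-concave noise, and Gaussian converse
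bounds to noise such as Student's $t$, at every blocklength and under any constraint
on the codebook. We also show that no adaptive schedule of dominated sensors
outperforms the dominating sensor on these criteria, for any number of states.

{\em Limitations}. For a moving state, our conclusions concern the whole trajectory.
They do not extend to the MSE of the filter at a single time;
Appendix~\ref{app:mse} gives a counterexample. The controlled sensing result does
not allow for measurement costs.

{\em Related Works}. The comparison of scalar experiments by single crossing is due
to Lehmann \cite{Leh88}. It is related to Blackwell dominance on pairs of states in
\cite{Jew07}, to the dispersion of conditional means in \cite{GP10}, and to
multivariate observations of a scalar state in \cite{DOS21}. Cheng and Kim
\cite{CK26} prove, for finite experiments with monotone likelihood ratios, that mutual
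information and weighted $p$-norm criteria respect Lehmann's order. This gives a link
to capacity in the scalar case. All these comparisons use ordered states.

Under a covariance constraint, Gaussian noise is least favorable for a Gaussian input
\cite{DC01}, and random Gaussian codes are robust to the law of the noise
\cite{Lap96}. Gaussian noise is not least favorable for other inputs, already for
binary ones \cite{SV92}. For log-concave noise, \cite{MK18,MNT21,MNR23} bound the gap
to Gaussian capacity by a constant. In contrast, \eqref{eq:sandwich} holds input by
input and has no additive loss.

The closest results to Theorem~\ref{thm:A} keep the noise Gaussian and move the
signals closer together. Mourtada \cite{Mou23} proves that this decreases the integral
of the maximum likelihood. Aishwarya and Li \cite{AL24} prove that it decreases mutual
information. Both statements are instances of Theorems~\ref{thm:main}
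and~\ref{thm:global} with two Gaussian sensors. Our interpolation descends from those
of Slepian and Kahane \cite{Sle62,Kah86}, and a continuous motion in a doubled space
is used in \cite{BC02,AL24}. Here the two factors of the doubled space carry
different non-Gaussian noises. Our curvature hypotheses are those of Caffarelli's
contraction theorem \cite{Caf00}, although we do not use that theorem.

The proof of Theorem~\ref{thm:B} combines Theorem~\ref{thm:A} with Harg\'e's convex
dominance inequality \cite{Har04} and with an exponentially weighted estimator of the
kind studied in \cite{LB06,DT08}. The recent papers \cite{Zad26,KC26} relate the
Gaussian MSE, integrated over all noise levels, to suprema of Gaussian and
sub-Gaussian processes. Theorem~\ref{thm:B} compares two noise laws at fixed levels.

{\em Organization}. Section~\ref{sec:main} defines submodular dominance and states the
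main results. Section~\ref{sec:examples} gives three families of examples, and
Section~\ref{sec:control} treats controlled sensing. The longer proofs are in the
appendices.

\section{Submodular Dominance for Bayesian Localization and Smoothing}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and
$\gamma$ for the standard Gaussian density. Logarithms are natural.

\subsection{Localization and Smoothing Models}

The state process $X_{1:k}=(X_1,\ldots,X_k)$ has an arbitrary law on $\X^k$.
Localization is the case $X_1=\cdots=X_k$. Sensor $u$ is specified by a jointly
measurable density $B_u(y|x)$ with respect to a $\sigma$-finite measure, written $dy$.
All spaces are standard Borel. Given the states, the observations
$Y_t^{(u)}\sim B_u(\cdot|X_t)$ are independent. Thus $k$ uses of sensor $u$ form a
sensor $B_u^{\otimes k}$ with state space $\X^k$.

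Let $\cS_n$ be the set of continuous functions $\Phi:\R_+^n\to\R$ such that
\[
\Phi(ct)=c\,\Phi(t)\quad(c\geq0),\qquad
\Phi(s\vee t)+\Phi(s\wedge t)\leq\Phi(s)+\Phi(t),
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The second
property is submodularity. For smooth $\Phi$ it says that
$\partial_i\partial_j\Phi\leq0$ for $i\neq j$. Every $\Phi\in\cS_n$ satisfies
$|\Phi(t)|\leq C|t|_1$ for some $C$. Two facts follow directly from the definition.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} If $\Phi\in\cS_n$ and $c_1,\ldots,c_n\geq0$, then
$t\mapsto\Phi(c_1t_1,\ldots,c_nt_n)$ is in $\cS_n$.
\item\label{S2} If $G(t,r)$ is submodular on $\R_+^n\times\R_+^m$ and
$\inf_rG(t,r)$ is finite, then this infimum is submodular in $t$ \cite{Top78}.
\end{enumerate}
The class $\cS_n$ contains $\max_it_i$, the $\ell_p$ norms, $(t_j-ct_i)^+$ for
$c\geq0$, and the negative entropy $\sum_it_i\log(t_i/|t|_1)$. By \ref{S2} it also
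contains the sum of the $L$ largest coordinates, which equals
$\min_{r\geq0}[Lr+\sum_i(t_i-r)^+]$.

\begin{defn}[Submodular dominance]\label{def:sd}
For states $x^1,\ldots,x^n\in\X$, not necessarily distinct, and $\Phi\in\cS_n$, put
\[
J_u(\Phi)=\int\Phi\big(B_u(y|x^1),\ldots,B_u(y|x^n)\big)\,dy .
\]
We write $B_1\les B_2$ if $J_1(\Phi)\leq J_2(\Phi)$ for all $n$, all such states and
all $\Phi\in\cS_n$.
\end{defn}

By homogeneity and \ref{S1}, this says that the posteriors satisfy
$\E\,\Phi(\pi^{(1)})\leq\E\,\Phi(\pi^{(2)})$ for every prior on the list
$x^1,\ldots,x^n$. Members of $\cS_n$ are convex; see \cite{MM08} or
Lemma~\ref{lem:reg}. So $\les$ is a multivariate convex dominance of the posterior
over a restricted class of test functions, and Blackwell dominance implies it.

\subsection{Assumptions and Main Results}

Consider the additive noise sensors
\begin{equation}\label{eq:model}
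Y_k^{(u)}=h_u(X_k)+W_k^{(u)}\in\R^{d_u},\qquad u\in\{1,2\}.
\end{equation}
The measurement maps $h_u$ are measurable, the noise has density $f_u=e^{-V_u}$, and
the dimensions $d_1,d_2$ may differ.

\subsubsection{Assumptions} Let $\alpha,\beta>0$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} [Upper curvature bound] $V_1$ is finite and
$\frac\beta2|w|^2-V_1(w)$ is convex.
\item\label{A2} [Lower curvature bound] $V_2(w)-\frac\alpha2|w|^2$ is convex. The
value $+\infty$ is allowed.
\item\label{A3} [Separation] For all $x,\bar x\in\X$,
$\;\beta\,|h_1(x)-h_1(\bar x)|^2\leq\alpha\,|h_2(x)-h_2(\bar x)|^2$.
\end{enumerate}

\subsubsection{Main results} The first theorem is the central one.

\begin{theorem}[Curvature implies submodular dominance]\label{thm:main}
Under \ref{A1}, \ref{A2} and \ref{A3}, the sensors \eqref{eq:model} satisfy
$B_1\les B_2$.
\end{theorem}

The next theorem passes from one observation and finitely many states to arbitrary
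horizons and priors. When the law of $X_{1:k}$ has a density with respect to a
$\sigma$-finite measure $\lambda$, define the coverage at volume $v>0$ by
\[
C_u(v)=\E\,\sup\Big\{\int\chi\,d\pi^{(u)}:\ 0\leq\chi\leq1,\
\int\chi\,d\lambda\leq v\Big\},
\]
where $\pi^{(u)}$ is the posterior of $X_{1:k}$ given $Y^{(u)}_{1:k}$. For Lebesgue
measure, $C_u(v)$ is the probability that a highest posterior density region of volume
$v$ contains the state. (In localization, take Lebesgue measure on the diagonal.) For
counting measure, $C_u(1)$ is the probability that the MAP trajectory is correct.

\begin{theorem}[Global dominance]\label{thm:global}
Let $B_1\les B_2$ be any two sensors. For every $k$ and every law of $X_{1:k}$:
\begin{enumerate}
\item $B_1^{\otimes k}\les B_2^{\otimes k}$.
\item $I(X_{1:k};Y^{(1)}_{1:k})\leq I(X_{1:k};Y^{(2)}_{1:k})$.
\item $C_1(v)\leq C_2(v)$ for every $\lambda$ as above and every $v>0$.
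\item Fix a finite codebook in $\X^k$ and a decoder for sensor 1 with list size
$L\geq1$. There is a randomized decoder for sensor 2, with the same list size, whose
error probability is no larger for any message.
\end{enumerate}
\end{theorem}

By Statement 2, sensor 2 is more capable in the sense of \cite{KM77}. In particular
it has the larger capacity under any input cost constraint.

For the MSE, let $\X=\R^d$ and $h_1(x)=h_2(x)=x$, assume $\E|X_t|^2<\infty$, and put
\[
\mse_u=\frac1k\sum_{t=1}^k\E\big|X_t-\E[X_t\mid Y^{(u)}_{1:k}]\big|^2 .
\]
This is the average error of the optimal smoother. In localization it is the error of
the conditional mean at time $k$. For $\kappa\geq1$, let $R(\kappa)$ be the least
constant such that $\mse_2\leq R(\kappa)\mse_1$ for all $d$ and $k$, all state laws,
and all noises satisfying \ref{A1} and \ref{A2} with $\alpha/\beta=\kappa$.

\begin{theorem}[Sharp MSE comparison]\label{thm:mse}
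There is a universal constant $c_0>0$ such that, for all $\kappa>1$,
\begin{equation}\label{eq:mse}
1+\frac{c_0}{\kappa^2(\kappa-1)}\ \leq\ R(\kappa)\ \leq\ \frac1{1-\kappa^{-1/2}} .
\end{equation}
Moreover $R(1)=\infty$.
\end{theorem}

Both sides of \eqref{eq:mse} are within universal factors of $\kappa/(\kappa-1)$.
Theorems~\ref{thm:main}, \ref{thm:global} and \ref{thm:mse} are proved in
Appendices~\ref{app:main}, \ref{app:global} and \ref{app:mse}, respectively.

\subsection{Discussion of Assumptions \ref{A1}--\ref{A3}}

{\bf \ref{A1}}. For smooth $V_1$ this reads $\nabla^2V_1\preceq\beta I$. It rules out
sharp peaks of the density, but it permits several modes and polynomial tails. Total
positivity of order 2 (TP2) may therefore fail, so even for $d_1=1$ the theorem covers
sensors outside the single crossing theory.

{\bf \ref{A2}}. This is strong log-concavity. The upper bound in
Theorem~\ref{thm:mse} uses only one consequence of it, namely that the centered noise
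is dominated by $Z/\sqrt\alpha$ in convex order. Up to a constant, all sub-Gaussian
vectors have this property \cite{vH25}. Precisely, if
$\E e^{\ip{v}{W}}\leq e^{\sigma^2|v|^2/2}$ for all $v$, then $W$ is dominated by
$2\sqrt2\,\sigma Z$ in convex order \cite[Theorem 1]{KC26}. The upper bound in
\eqref{eq:mse} thus holds for such noise in sensor 2, with $\alpha=1/(8\sigma^2)$.

{\bf \ref{A3}}. When $h_1=h_2$ this holds if $\alpha\geq\beta$. Matrix-valued
curvature bounds are covered by a linear change of the observation coordinates. The
condition cannot be weakened. For Gaussian noises with covariances $I/\beta$ and
$I/\alpha$, the choice $\Phi=\max(t_1,t_2)$ shows that it is necessary.

\section{Examples of Submodular Dominance}\label{sec:examples}

\subsection{Example 1. Gaussian Noise as the Worst and the Best Case}

Let $W^{(2)}$ be an $N(0,\sigma^2I)$ vector conditioned to lie in a convex set with
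nonempty interior. Then \ref{A2} holds with $\alpha=\sigma^{-2}$. Hence every code
performs at least as well in this noise as in the unconditioned Gaussian noise. The
convex set may be asymmetric and may couple all coordinates of the block.

In the other direction, let $W^{(1)}$ have independent Student $t$ coordinates with
$\nu$ degrees of freedom. The second derivative of
$\frac{\nu+1}2\log(1+w^2/\nu)$ is at most $1+1/\nu$. So no code performs better in this
noise than in Gaussian noise of variance $\nu/(\nu+1)$. For independent standard
logistic coordinates, $\beta=1/2$ and the corresponding variance is $2$. The
characteristic functions of these two laws decay only exponentially. They therefore
have no Gaussian convolution factor, and Blackwell dominance fails.

\subsection{Example 2. Scalar Sensors, Single Crossing and Channel Capacity}

In the scalar setting of \cite{Leh88,Kri20}, Definition~\ref{def:sd} recovers the
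classical order. Let $\X\subseteq\R$. Suppose that each $B_u$ is a Lebesgue density on
$\R$ with cdf $F_u(y|x)$, and that it is TP2:
\[
B_u(y|x)\,B_u(\bar y|\bar x)\geq B_u(\bar y|x)\,B_u(y|\bar x)
\qquad\text{for }x<\bar x,\ y<\bar y .
\]
A finite alphabet is included by adding an independent uniform variable on $[0,1)$ to
the observation.

\begin{theorem}\label{thm:lehmann}
For such sensors, $B_1\les B_2$ holds if and only if, for all $y,z\in\R$ and
$x<\bar x$,
\begin{equation}\label{eq:sc}
F_1(y|x)>F_2(z|x)\ \Longrightarrow\ F_1(y|\bar x)\geq F_2(z|\bar x).
\end{equation}
\end{theorem}

Condition \eqref{eq:sc} is Lehmann's single crossing condition. By
Theorem~\ref{thm:global}, it orders the error probability of every code of every
length. This strengthens the ordering of mutual information in \cite{CK26}.

\subsection{Example 3. Noise with Norm-Symmetric Density}

Submodular dominance also extends the dispersive order to a class of vector noises
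that need not have Gaussian tails.

\begin{theorem}\label{thm:radial}
In \eqref{eq:model}, let $h_1=h_2$ and $f_u(w)=\exp(-\phi_u(\|w\|))$, where
$\|\cdot\|$ is any norm on $\R^d$ and $\phi_1,\phi_2$ are finite. Let $G_u$ be the cdf
of $\|W^{(u)}\|$. Suppose that $\phi_1$ is convex and nondecreasing, and that
$T=G_2^{-1}\circ G_1$ is $1$-Lipschitz. Then $B_1\les B_2$.
\end{theorem}

The condition on $T$ says that $\|W^{(1)}\|$ exceeds $\|W^{(2)}\|$ in the dispersive
order. Theorems~\ref{thm:lehmann} and~\ref{thm:radial} are proved in
Appendix~\ref{app:examples}.

\section{Example. Controlled Sensing}\label{sec:control}

Suppose sensors $1,\ldots,U$ are available. At time $t$ a policy $\mu$ selects sensor
$u_t$ with probability $\mu_t(u_t|u_{1:t-1},y_{1:t-1})$. The choice does not affect the
state. The record $(u_{1:k},y_{1:k})$ defines a sensor $B^\mu$ on $\X^k$.

\begin{theorem}[Adaptive scheduling]\label{thm:control}
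If $B_u\les B_U$ for every $u$, then $B^\mu\les B_U^{\otimes k}$ for every policy $\mu$
and every $k$.
\end{theorem}

\begin{proof}
Fix trajectories $x^1,\ldots,x^n\in\X^k$ and $\Phi\in\cS_n$. Let $J^m$ be the value of
the integral in Definition~\ref{def:sd} for the policy that follows $\mu$ up to time
$m$ and uses sensor $U$ afterwards. Under $x^i$, its record has likelihood
\[
\prod_{t\leq m}\mu_t(u_t|u_{1:t-1},y_{1:t-1})\,B_{u_t}(y_t|x^i_t)\
\prod_{t>m}B_U(y_t|x^i_t).
\]
Let $m\geq1$ and fix all variables except $y_m$. The likelihood is then
$c_iB_{u_m}(y_m|x_m^i)$, where $c_i\geq0$ does not depend on $y_m$. By \ref{S1}, the
integral of $\Phi$ over $y_m$ does not decrease when $B_{u_m}$ is replaced by $B_U$.

After this replacement, $u_m$ appears only in the factor $\mu_m$, which is common to
all $i$. By homogeneity this factor comes out of $\Phi$, and it sums to one over $u_m$.
Integrating the other variables gives $J^m\leq J^{m-1}$. Hence $J^k\leq J^0$.
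\end{proof}

Together with Theorem~\ref{thm:global}, this shows that always using sensor $U$
maximizes information, coverage and decoding probability over all adaptive policies.
Sensor $U$ need not be able to simulate any of the other sensors.

\section{Discussion}

Submodular dominance carries the single crossing comparison of sensors to state spaces
without an order, and for additive noise it can be verified from curvature alone.
Curvature orders information, coverage and decoding error exactly. It orders the MSE
only up to the factor in Theorem~\ref{thm:mse}.

Two questions remain. The example behind the lower bound in \eqref{eq:mse} uses a
bimodal noise. We do not know whether $\mse_2\leq\mse_1$ holds in all dimensions when
$f_1$ is also log-concave and $\kappa$ exceeds a universal constant. Also, the maximum
of two submodular functions need not be submodular. Myopic policy bounds with
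measurement costs, such as the two-state bound in \cite{Kri20}, therefore do not follow
from our results by dynamic programming.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Subscripts $i,j$ on $\Phi$ and $H$ denote partial derivatives. Call $\Phi\in\cS_n$
\emph{regular} if it is Lipschitz, smooth on $(0,\infty)^n$, and the function
$H(\ell)=\Phi(e^{\ell_1},\ldots,e^{\ell_n})$ satisfies, for some $C$ and all $i,j$,
\begin{equation}\label{eq:Hbound}
|H_i(\ell)|\leq Ce^{\ell_i},\qquad
|H_{ij}(\ell)|\leq C\min(e^{\ell_i},e^{\ell_j}).
\end{equation}

\begin{lemma}\label{lem:reg}
In Definition~\ref{def:sd} it suffices to consider regular $\Phi$. Every
$\Phi\in\cS_n$ is convex.
\end{lemma}

\begin{proof}
Let $|\Phi(t)|\leq C|t|_1$. For $L>C$ put
$\Phi^L(t)=\inf_{s\in\R_+^n}[\Phi(s)+L|t-s|_1]$. The bracket is at least
$-C|t|_1+(L-C)|t-s|_1$, and at $s=t$ it is at most $C|t|_1$. Hence
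$|\Phi^L(t)|\leq C|t|_1$, and only points with $|t-s|_1\leq2C|t|_1/(L-C)$ matter in the
infimum. By continuity, $\Phi^L\to\Phi$ pointwise. The function $\Phi^L$ is homogeneous
and Lipschitz. It is submodular by \ref{S2}, since $|t_i-s_i|$ is submodular in
$(t_i,s_i)$. Dominated convergence gives $J_u(\Phi^L)\to J_u(\Phi)$.

Now let $\Phi$ be $L$-Lipschitz. For a smooth probability density $\eta$ supported in
$[-\epsilon,\epsilon]^n$, put
\[
\tilde\Phi(t)=\int\Phi(t_1e^{-\zeta_1},\ldots,t_ne^{-\zeta_n})\,\eta(\zeta)\,d\zeta .
\]
This function is Lipschitz, and it lies in $\cS_n$ by \ref{S1}. In logarithmic
coordinates it is $\tilde H=H*\eta$. Since $|H_i|\leq Le^{\ell_i}$ almost everywhere,
both $\tilde H_i=H_i*\eta$ and $\tilde H_{ij}=H_i*\partial_j\eta$ are bounded by a
multiple of $e^{\ell_i}$. The symmetry $\tilde H_{ij}=\tilde H_{ji}$ gives
\eqref{eq:Hbound}. As $\epsilon\to0$, $\tilde\Phi\to\Phi$ pointwise and
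$J_u(\tilde\Phi)\to J_u(\Phi)$.

Finally, a regular $\Phi$ satisfies $\sum_j\Phi_{ij}t_j=0$ by homogeneity. Therefore
\[
\sum_{i,j}\Phi_{ij}\xi_i\xi_j=\sum_{i<j}(-\Phi_{ij})\,t_it_j
\Big(\frac{\xi_i}{t_i}-\frac{\xi_j}{t_j}\Big)^2\geq0
\]
on $(0,\infty)^n$. Convexity extends to the boundary and to pointwise limits.
\end{proof}

{\em Proof of Theorem~\ref{thm:main}}. Fix $x^1,\ldots,x^n$ and a regular $\Phi$.
Multiplying the two observations by $\sqrt\beta$ and $\sqrt\alpha$ does not change
$J_1$ or $J_2$, so assume $\alpha=\beta=1$. Put $a_i=h_1(x^i)$ and $b_i=h_2(x^i)$. By
\ref{A3}, $|a_i-a_j|\leq|b_i-b_j|$.

{\bf Step 1. Smoothing the noise.} Let $g_u=f_u/\gamma$. The assumptions say that
$g_1$ is log-convex and $g_2$ is log-concave. The density of
$\sqrt{1-\epsilon}\,W^{(u)}+\sqrt\epsilon\,Z$ is
\[
f_u^\epsilon(w)=\gamma(w)\,\E\,g_u\big(\sqrt{1-\epsilon}\,w+\sqrt\epsilon\,Z\big).
\]
This averaging preserves log-convexity by H\"older's inequality. It preserves
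log-concavity because marginals of log-concave functions are log-concave \cite{Pre73}.
Being a Gaussian convolution, $f_u^\epsilon$ is positive and smooth with integrable
gradient. Also $f_u^\epsilon\to f_u$ in $L^1$, and $J_u(\Phi)$ is continuous under this
convergence because $\Phi$ is Lipschitz.

We may therefore assume that $f_u$ is positive and smooth, that
$\int|\nabla f_u|<\infty$, and that for all $w,\bar w$,
\begin{equation}\label{eq:mono}
\ip{w-\bar w}{\nabla V_1(w)-\nabla V_1(\bar w)}\leq|w-\bar w|^2,\qquad
\ip{w-\bar w}{\nabla V_2(w)-\nabla V_2(\bar w)}\geq|w-\bar w|^2 .
\end{equation}

{\bf Step 2. Rotating the signal.} On $\R^{d_1}\times\R^{d_2}$ let
$V(w_1,w_2)=V_1(w_1)+V_2(w_2)$. For $0\leq\theta\leq\pi/2$ define
\[
c_i=(a_i\cos\theta,\ b_i\sin\theta),\qquad \ell_i=-V(y-c_i),\qquad
v_i=\nabla V(y-c_i),\qquad\Psi(\theta)=\int H(\ell)\,dy .
\]
At $\theta=0$ we have $e^{\ell_i}=f_1(y_1-a_i)f_2(y_2)$. The common factor $f_2(y_2)$
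comes out of $\Phi$ and integrates to one, so $\Psi(0)=J_1(\Phi)$. In the same way,
$\Psi(\pi/2)=J_2(\Phi)$.

Write $\dot c_i=dc_i/d\theta$. Then $\partial_\theta\ell_i=\ip{\dot c_i}{v_i}$ and
$\nabla_y\ell_i=-v_i$. The integral
$\int e^{\ell_i}|v_i|\,dy=\int|\nabla e^{-V}|$ is finite and does not depend on
$\theta$. With \eqref{eq:Hbound}, this shows that all integrals below converge
absolutely, with bounds uniform in $\theta$. By Fubini's theorem, $\Psi$ is absolutely
continuous and, for almost every $\theta$,
\begin{equation}\label{eq:der}
\Psi'(\theta)=\sum_i\int H_i\,\ip{\dot c_i}{v_i}\,dy .
\end{equation}

{\bf Step 3. Reduction to pairs of states.} Homogeneity gives
$H(\ell+r\mathbf 1)=e^rH(\ell)$, and hence $H_i=\sum_jH_{ij}$. Next, the function
$y\mapsto H_i(\ell)$ and its gradient are integrable, so the gradient has integral
zero. That is,
\[
\sum_j\int H_{ij}\,\ip{\dot c_i}{v_j}\,dy=0\qquad\text{for each }i.
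\]
Subtract these identities from \eqref{eq:der} and use $H_{ij}=H_{ji}$:
\begin{equation}\label{eq:key}
\Psi'(\theta)=\sum_{i,j}\int H_{ij}\,\ip{\dot c_i}{v_i-v_j}\,dy
=\sum_{i<j}\int(-H_{ij})\,\ip{\dot c_i-\dot c_j}{v_j-v_i}\,dy .
\end{equation}

{\bf Step 4. The sign of each term.} Submodularity gives $-H_{ij}\geq0$ for $i<j$.
Let $0<\theta<\pi/2$, $a=a_i-a_j$, $b=b_i-b_j$, and write
$v_j-v_i=(\Delta_1,\Delta_2)$. The points at which $v_j$ and $v_i$ evaluate $\nabla V$
differ by $c_i-c_j=(a\cos\theta,b\sin\theta)$. So \eqref{eq:mono} gives
$\ip a{\Delta_1}\leq|a|^2\cos\theta$ and $\ip b{\Delta_2}\geq|b|^2\sin\theta$.
Consequently
\[
\ip{\dot c_i-\dot c_j}{v_j-v_i}
=-\sin\theta\,\ip a{\Delta_1}+\cos\theta\,\ip b{\Delta_2}
\geq\sin\theta\cos\theta\,\big(|b|^2-|a|^2\big)\geq0 .
\]
By \eqref{eq:key}, $\Psi$ is nondecreasing, and $J_1(\Phi)\leq J_2(\Phi)$. \qed

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

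Statement 1 is Theorem~\ref{thm:control} with $U=2$ and the policy that always selects
sensor 1. For the other statements we may therefore replace $\X$ by $\X^k$ and assume
$k=1$.

{\em Statement 2}. Write $I_u(\pi)$ for the mutual information under prior $\pi$ and
sensor $u$. Suppose $\pi$ has masses $\pi_i$ at $x^1,\ldots,x^n$. Then $I_u(\pi)$ is
the entropy of $\pi$ plus $J_u(\Phi)$, where
\[
\Phi(t)=\sum_i\pi_it_i\log\frac{\pi_it_i}{\sum_j\pi_jt_j}
\]
lies in $\cS_n$. So $I_1(\pi)\leq I_2(\pi)$.

For a general $\pi$, let $\hat\pi_N$ be the empirical law of $N$ independent samples
from $\pi$. Mutual information is the supremum of its values over finite partitions of
the input and output spaces. For fixed partitions, the cell probabilities under
$\hat\pi_N$ converge almost surely to those under $\pi$. Bounded convergence and data
processing then give $I_1(\pi)\leq\liminf_N\E\,I_1(\hat\pi_N)$.

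Let $P$ be the output law of sensor 2 under $\pi$, and let $D$ denote relative entropy.
Then $I_2(\hat\pi_N)\leq\int D(B_2(\cdot|x)\|P)\,\hat\pi_N(dx)$, and the right side has
mean $I_2(\pi)$. Since $I_1(\hat\pi_N)\leq I_2(\hat\pi_N)$, the statement follows.

{\em Statement 3}. Let $\pi_0$ be the prior density and $m_u(x,y)=\pi_0(x)B_u(y|x)$.
Then $C_u(v)=\int\Lambda(m_u(\cdot,y))\,dy$, where by the Neyman--Pearson lemma
\[
\Lambda(m)=\sup_\chi\int\chi m\,d\lambda
=\min_{r\geq0}\Big[rv+\int(m-r)^+d\lambda\Big].
\]
The functional $\Lambda$ is $1$-Lipschitz on the nonnegative functions in
$L^1(\lambda)$.

The map $x\mapsto(m_1(x,\cdot),m_2(x,\cdot))$ is $\lambda$-integrable, with values in
the separable space $L^1\times L^1$. It is therefore an $L^1(\lambda)$ limit of simple
maps whose nonzero values belong to its range. It suffices to prove the inequality for
such a simple map. Suppose it takes the value belonging to $x^i$ on a set of measure
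$\lambda_i<\infty$, for $i=1,\ldots,n$, and vanishes elsewhere. Then $C_u(v)$ is
replaced by $J_u(\Phi)$ with
\[
\Phi(t)=\min_{r\geq0}\Big[rv+\sum_i\lambda_i\big(\pi_0(x^i)t_i-r\big)^+\Big].
\]
By \ref{S2}, $\Phi\in\cS_n$, so $J_1(\Phi)\leq J_2(\Phi)$.

{\em Statement 4}. Let the codewords be $x^1,\ldots,x^n$, and let $\sigma\in[0,1]^n$
list the success probabilities of the given decoder. The success vectors of randomized
decoders for sensor 2 with list size $L$ form a convex set $\mathcal C$. It is compact
because the decoders form a weak-$*$ compact set. Suppose
$\sigma\notin\mathcal C-\R_+^n$. Separation gives $\pi\in\R_+^n$ with
$\ip\pi\sigma>\max_{\tau\in\mathcal C}\ip\pi\tau$. Let $\Phi(t)$ be the sum of the $L$
largest numbers $\pi_it_i$. The right side equals $J_2(\Phi)$, and the left side is at
most $J_1(\Phi)$. This contradicts $B_1\les B_2$. \qed

\section{Proof of Theorem~\ref{thm:mse}}\label{app:mse}

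\subsection{Upper bound}

We use the following theorem of Harg\'e \cite{Har04}. If $W$ has a log-concave density
with respect to the standard Gaussian measure, then
\begin{equation}\label{eq:harge}
\E\,g(W-\E W)\leq\E\,g(Z)\qquad\text{for every convex function }g .
\end{equation}

Assumptions \ref{A1} and \ref{A2} are preserved when independent noise vectors are
stacked, so assume $k=1$. Rescale so that $\alpha=1$ and $\beta=s=1/\kappa$, and put
$a=\sqrt s>s$. After subtracting a constant from the second observation,
$W=W^{(2)}$ has mean zero.

Let $\hat X=\E[X|Y^{(1)}]$, and let $Q$ be its law. Put $I_G=I(X;aX+Z)$, which is finite
because $\E|X|^2<\infty$. Compare sensor 1 with the Gaussian sensor of curvature $s$.
Theorems~\ref{thm:main} and~\ref{thm:global}, with data processing, give
\begin{equation}\label{eq:info}
I(X;\hat X)\leq I(X;Y^{(1)})\leq I_G .
\end{equation}

For sensor 2 we use the estimator $m(y)=\int\xi\,\rho_y(d\xi)$, where
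$\rho_y(d\xi)\propto e^{-a|y-\xi|^2/2}Q(d\xi)$ is a probability measure. For
$b\in\{s,a\}$ define
\[
\Gamma_b(x,w)=\log\int\exp\Big(a\ip w{\xi-x}-\frac b2|\xi-x|^2\Big)Q(d\xi).
\]
This function is convex in $w$. It is at most $a^2|w|^2/(2b)$, and by Jensen's
inequality it is at least the $Q$-mean of the exponent. Hence all expectations below
are finite.

For $y=x+w$, the integrand defining $\Gamma_a$ is proportional, as a function of $\xi$,
to $e^{-a|y-\xi|^2/2}$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:gibbs}
\Gamma_s(x,w)-\Gamma_a(x,w)=\log\int e^{(a-s)|\xi-x|^2/2}\rho_y(d\xi)
\geq\frac{a-s}2\,|m(y)-x|^2 .
\end{equation}

To bound the first term, let $q(y)=\int\gamma(y-a\xi)\,Q(d\xi)$. Since $a^2=s$, we have
$\Gamma_s(x,z)=\log[q(ax+z)/\gamma(z)]$. Apply \eqref{eq:harge} conditionally on $X$:
\[
\E\,\Gamma_s(X,W)\leq\E\,\Gamma_s(X,Z)=-I_G-D(P_{aX+Z}\|q)\leq-I_G .
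\]
For the second term, convexity and $\E W=0$ give
$\E\,\Gamma_a(X,W)\geq\E\,\Gamma_a(X,0)$. Now use the variational inequality
$\log\int e^g\,dQ\geq\int g\,dP-D(P\|Q)$, with $P$ the law of $\hat X$ given $X$. With
\eqref{eq:info} it yields
\[
\E\,\Gamma_a(X,0)\geq-\frac a2\,\E|\hat X-X|^2-I(X;\hat X)\geq-\frac a2\mse_1-I_G .
\]
Taking expectations in \eqref{eq:gibbs}, the two terms $I_G$ cancel. We obtain
$(a-s)\mse_2\leq a\mse_1$, and $a/(a-s)=1/(1-\kappa^{-1/2})$. \qed

\subsection{Lower bound}

The idea is to hide a label in a weak perturbation that only sensor 1 can detect, and
to let the label determine the position of a large component of the state. Take $k=1$,
$\beta=1$ and $\alpha=\kappa\geq1$.

{\bf Step 1. The perturbation.} Let $f(w)=c\,e^{|w|-w^2/2}$ be a probability density
on $\R$; here $0<c<1$. It satisfies \ref{A1} with $\beta=1$. For $0<\delta\leq1/2$ put
$g(w)=\frac12[f(w-\delta)+f(w+\delta)]$ and $D_1=D(g\|f)<\infty$. For
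$|w|\leq\delta/2$ we have $f(w)\geq c$ and
\[
\frac{g(w)}{f(w)}\geq\frac{\sqrt{f(w-\delta)f(w+\delta)}}{f(w)}
=e^{\delta-|w|-\delta^2/2}\geq e^{\delta/4}.
\]
Hence
\[
D_1\geq\int(\sqrt g-\sqrt f)^2\geq c_1\delta^3,\qquad c_1=c/64 .
\]
Let $D_2$ be the same divergence with $f$ replaced by the $N(0,1/\kappa)$ density. In
that case $\int g^2/f=\cosh(\kappa\delta^2)$, so
$D_2\leq\log\cosh(\kappa\delta^2)\leq\kappa^2\delta^4/2$.

Choose $\delta=c_1/\kappa^2$. Then $D_1-D_2\geq c_1\delta^3/2$. Fix any $A>0$ with
\begin{equation}\label{eq:A}
(\kappa-1)A<c_1\delta^3 .
\end{equation}
The numbers $K_1=A/2+D_1$ and $K_2=\kappa A/2+D_2$ then satisfy $K_2<K_1$. Choose
$K_2<r_2<r<r_1<K_1$.

{\bf Step 2. The model.} The state consists of $M=\lceil e^{nr}\rceil$ blocks, each in
$\R^{n+1}$. A label $S$ is uniform on $\{1,\ldots,M\}$. Block $S$ equals
\[
(\sqrt{nA},\ \delta\varepsilon_1,\ldots,\delta\varepsilon_n),
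\]
where the $\varepsilon_i$ are independent uniform signs. All other blocks are zero.
Thus $|X|^2=n(A+\delta^2)$.

Sensor 2 has noise $N(0,I/\kappa)$. The noise coordinates of sensor 1 are independent.
The first one in each block is $N(0,1)$, and the others have density $f$. So \ref{A1}
and \ref{A2} hold.

For either sensor, let $L_j$ be the likelihood ratio of the observations in block $j$,
for $S=j$ against $S\neq j$. The posterior probability $\pi_j$ of $S=j$ is proportional
to $L_j$. By the law of large numbers, $n^{-1}\log L_S\to K_u$ in probability under
sensor $u$, as $n\to\infty$.

{\bf Step 3. Sensor 1 finds the label.} Each $L_j$ with $j\neq S$ has mean one. So
$\prob(\max_{j\neq S}L_j\geq e^{nr_1})\leq Me^{-nr_1}\to0$, and the MAP estimate of $S$
is correct with probability tending to one. Estimate $X$ by placing $\sqrt{nA}$ in the
first coordinate of the MAP block and zero elsewhere. This gives
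$\mse_1\leq n\delta^2+o(n)$.

{\bf Step 4. Sensor 2 does not.} Let $\hat S$ be its MAP estimate, and let $\E_0$
denote expectation when all blocks are zero. Then
\[
\prob(\hat S=S,\ L_S\leq e^{nr_2})
=\frac1M\sum_j\E_0\big[L_j\mathbf 1\{\hat S=j,\ L_j\leq e^{nr_2}\}\big]
\leq\frac{e^{nr_2}}M\to0 .
\]
Since $K_2<r_2$, it follows that $\E\max_j\pi_j=\prob(\hat S=S)\to0$. The blocks are
orthogonal, so
\[
\big|\E[X|Y^{(2)}]\big|^2\leq n(A+\delta^2)\sum_j\pi_j^2
\leq n(A+\delta^2)\max_j\pi_j .
\]
Therefore $\mse_2=n(A+\delta^2)-o(n)$.

Letting $n\to\infty$ gives $R(\kappa)\geq1+A/\delta^2$. If $\kappa=1$, then
\eqref{eq:A} allows every $A$, so $R(1)=\infty$. If $\kappa>1$, let $A$ increase to
$c_1\delta^3/(\kappa-1)$. This gives the lower bound in \eqref{eq:mse} with
$c_0=c_1^2$. \qed

{\em Remark (filtering)}. Write the state above as $X_1+X_2$, where $X_2$ keeps the
first coordinate of each block and $X_1$ keeps the others. Regard $(X_1,X_2)$ as a
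two-step Markov chain observed with the same noises. The additional observed
coordinates are pure noise. By Steps 3 and 4, the filtering MSE of $X_2$ is $o(n)$ for
sensor 1 and $nA-o(n)$ for sensor 2. So for no value of $\kappa$ is the filtering MSE
of sensor 2 bounded by a dimension-free multiple of that of sensor 1.

\section{Proofs of Theorems~\ref{thm:lehmann} and~\ref{thm:radial}}
\label{app:examples}

Fix $x^1,\ldots,x^n$, and write $p_i=B_1(\cdot|x^i)$ and $q_i=B_2(\cdot|x^i)$. Both
proofs construct a score for sensor 2 that favors the true state at least as strongly
as the likelihood of sensor 1 does.

\begin{lemma}\label{lem:score}
Let $s$ be a measurable map from the observations of sensor 2 to $(0,\infty)^n$.
Suppose that for each $i$ there is a coupling of $Y_i\sim p_i$ and
$\tilde Y_i\sim q_i$ such that, almost surely,
\begin{equation}\label{eq:score}
\frac{s_j(\tilde Y_i)}{s_i(\tilde Y_i)}\leq\frac{p_j(Y_i)}{p_i(Y_i)}
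\qquad\text{for all }j .
\end{equation}
Then $J_1(\Phi)\leq J_2(\Phi)$ for every regular $\Phi$.
\end{lemma}

\begin{proof}
By \eqref{eq:score}, for almost every $y$ the vector $p(y)=(p_1(y),\ldots,p_n(y))$ is
either zero or strictly positive. Since $\Phi$ is convex and homogeneous,
$\Phi(t)\geq\sum_i\Phi_i(s)\,t_i$ for all $t\in\R_+^n$ and $s\in(0,\infty)^n$, with
equality at $t=s$. The derivative $\Phi_i$ is bounded, homogeneous of degree zero, and
nonincreasing in each coordinate $j\neq i$. Thus \eqref{eq:score} gives
$\Phi_i(s(\tilde Y_i))\geq\Phi_i(p(Y_i))$, and
\[
J_2(\Phi)\geq\sum_i\E\,\Phi_i\big(s(\tilde Y_i)\big)
\geq\sum_i\E\,\Phi_i\big(p(Y_i)\big)=J_1(\Phi).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lehmann}}

Order the states so that $x^1\leq\cdots\leq x^n$. Let $P_i$ and $Q_i$ be the cdfs of
$p_i$ and $q_i$. For fixed $y,z$ put $\Delta_i=P_i(y)-Q_i(z)$.

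{\em Sufficiency}. We first remove the zeros of the densities. Let $K$ be the
stochastic matrix with $K_{im}\propto\epsilon^{(i-m)^2}$, where $0<\epsilon<1$. It is
TP2 and tends to the identity as $\epsilon\to0$. Since a regular $\Phi$ is Lipschitz,
it suffices to compare the mixtures $\sum_mK_{im}p_m$ and $\sum_mK_{im}q_m$.

By the Cauchy--Binet formula the mixtures are again TP2. By \eqref{eq:sc} there is an
index $m_0$ with $\Delta_m\leq0$ for $m<m_0$ and $\Delta_m\geq0$ for $m>m_0$. For $i<j$
the ratio $K_{jm}/K_{im}$ increases in $m$, so
$(K\Delta)_j\geq(K_{jm_0}/K_{im_0})(K\Delta)_i$. After renaming the mixtures, we may
thus assume that the $p_i$ are positive on a common set $\Omega$ and vanish outside it,
that the $q_i$ have the same null sets, and that
\[
P_i(y)\geq Q_i(z)\ \Longrightarrow\ P_j(y)\geq Q_j(z)\qquad(i<j).
\]

Use Lehmann's quantile maps $y_i(z)=\inf\{y:P_i(y)\geq Q_i(z)\}$. The last display
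gives $y_1(z)\geq\cdots\geq y_n(z)$. If $\tilde Y_i\sim q_i$, then
$Y_i=y_i(\tilde Y_i)\sim p_i$. Hence all the points $y_m(z)$ lie in $\Omega$, except
for $z$ in a common null set of the $q_i$.

By TP2, $r_m=p_{m+1}/p_m$ is nondecreasing on $\Omega$. Define $s_1=1$ and
$s_{m+1}(z)=s_m(z)\,r_m(y_m(z))$. For $m\geq i$ we have $r_m(y_m)\leq r_m(y_i)$, and for
$m<i$ the reverse inequality holds. Multiplying over the indices $m$ with
$\min(i,j)\leq m<\max(i,j)$ gives \eqref{eq:score}. Lemmas~\ref{lem:score}
and~\ref{lem:reg} now give $B_1\les B_2$.

{\em Necessity}. This is the two-state comparison of \cite{Leh88,Jew07}. Let $i<j$ and
$\Delta_i>0$. Then $Q_i(z)<1$, so
$c=\inf\{q_j(t)/q_i(t):t>z,\ q_i(t)>0\}$ is finite. By TP2, $q_j\geq cq_i$ on
$(z,\infty)$ and $q_j\leq cq_i$ on $(-\infty,z]$. For $\Phi(t)=(t_j-ct_i)^+$,
\[
1-Q_j(z)-c\,[1-Q_i(z)]=J_2(\Phi)\geq J_1(\Phi)\geq1-P_j(y)-c\,[1-P_i(y)].
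\]
That is, $\Delta_j\geq c\Delta_i\geq0$. \qed

\subsection{Proof of Theorem~\ref{thm:radial}}

Write $h=h_1=h_2$. The map $T$ is an increasing bijection of $[0,\infty)$ with
$T(r)\leq r$. For both noises, the direction $W/\|W\|$ is independent of $\|W\|$ and
has the same law. Hence $w\mapsto\tilde w=T(\|w\|)\,w/\|w\|$ carries $f_1$ to $f_2$.
Couple $Y_i=h(x^i)+w$ with $\tilde Y_i=h(x^i)+\tilde w$. With $\phi_1'$ the right
derivative, define
\[
\psi(\rho)=\int_0^\rho\phi_1'\big(T^{-1}(t)\big)\,dt,\qquad
s_j(z)=\exp\big(-\psi(\|z-h(x^j)\|)\big).
\]
Put $e=h(x^i)-h(x^j)$, $r=\|w\|$ and $\rho=\|\tilde w+e\|$. The triangle inequality
gives $\|w+e\|\leq\rho+r-T(r)$. Since $T$ is $1$-Lipschitz,
$T^{-1}(t)\geq t+r-T(r)$ for $t\geq T(r)$, and the reverse holds for $t\leq T(r)$. Both
$\phi_1$ and $\phi_1'$ are nondecreasing. Therefore, with oriented integrals,
\[
\phi_1(\|w+e\|)-\phi_1(r)\leq\int_{T(r)}^{\rho}\phi_1'\big(t+r-T(r)\big)\,dt
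\leq\int_{T(r)}^{\rho}\phi_1'\big(T^{-1}(t)\big)\,dt=\psi(\rho)-\psi(T(r)).
\]
This is \eqref{eq:score}, and Lemmas~\ref{lem:score} and~\ref{lem:reg} complete the
proof. \qed

\end{document}
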